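# Sharp estimates of the computation time of population-based evolutionary algorithms on ONE-MAX

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper uses drift analysis to determine the mean computation time of the $(\mu+\lambda)$ EA with mutation rate $1/n$ on ONE-MAX. Firstly, for $3\le\mu\le\exp(n^{1/15})$ and $\lambda=O(\mu)$, the mean number of offspring needed from a random population is shown to be

$$en\ln n+\mu n\left(A+\frac{B}{\ln^2\mu}+O\left(\frac{\ln\ln\mu}{\ln^3\mu}\right)\right),$$

where $A$ and $B$ are explicit integrals depending only on $\lambda/\mu$. For the $(n+n)$ EA of He and Yao, this replaces the known $\Theta(n)$ generations by a two-term expansion whose leading term is about $1.22n$. Then the leading term is found for all $\mu,\lambda\le\exp(n^{1/15})$. Finally, in the same ranges, these expressions are shown to be lower bounds for every function with a unique optimum and every rule for choosing the $\mu$ survivors.

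**Key words:** branching random walk, computation time, drift analysis, evolutionary algorithms, population size

## 1. Introduction

A basic question about evolutionary algorithms (EAs) is how their computation time depends on the population. He and Yao (2004, Theorem 4) proved by drift analysis that an $(n+n)$ EA solves ONE-MAX in $O(n)$ expected generations. Chen et al. (2009) considered other population sizes, and Witt (2006) obtained $\Theta(\mu n+n\log n)$ for the $(\mu+1)$ EA with polynomial $\mu$. The best general result is that of Antipov and Doerr (2021): for polynomial $\mu$, the $(\mu+\lambda)$ EA needs

$$\Theta\left(\frac{n\log n}{\lambda}+\frac{\mu n}{\lambda}+\frac{n\log^+\log^+(\lambda/\mu)}{\log^+(\lambda/\mu)}\right)$$

generations, where $\log^+x=\max\{1,\log x\}$. They also showed that the order in He and Yao's theorem is correct. Exact constants are known for a single parent (Gießen and Witt, 2017; Hwang et al., 2018). However, the constant in the term $\mu n/\lambda$, which dominates for the $(n+n)$ EA, appears to be unknown.

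This paper determines that constant and the next term, for $\lambda=O(\mu)$ and $3\le\mu\le\exp(n^{1/15})$. It also gives the leading term for all $\mu,\lambda\le\exp(n^{1/15})$.

The analysis treats the population as a branching random walk with selection, and several ideas come from that field. The speed without selection is classical (Biggins, 1976). The correction of order $1/\ln^2\mu$ and the sine-shaped front were found by Brunet and Derrida (1997). Bérard and Gouéré (2010) proved the correction for a binary walk with a fixed step distribution, and Legrand and Maillard (2024) treated time-inhomogeneous branching Brownian motion. Sums of sine-shaped weights were used by Berestycki et al. (2013). Lengler and Ravi (2026) noted the link with such walks and applied an exponential potential to an evolution strategy with homogeneous steps.

These results do not directly cover the EA. Its step distribution depends on the position, its speed vanishes at the optimum, and $\lambda/\mu$ may tend to zero. The proofs below use one-step drift inequalities and need none of these results.

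Section 2 sets out the model, and Section 3 collects the drift tools. Section 4 states the results for ONE-MAX. Section 5 extends the lower bounds to other problems, and Section 6 concludes. Proofs are in the appendix.

## 2. Mathematical model of the EA

Consider a function on $\{0,1\}^n$, $n\ge2$, with a unique optimum. Let $H(x)$ be the Hamming distance from $x$ to the optimum. For ONE-MAX the fitness is $n-H(x)$. The population $\xi_t$ consists of $\mu$ individuals, and $H(\xi_t)$ denotes their smallest distance. A generation has two steps.

**Mutation:** $\lambda$ offspring are created independently, each by flipping every bit of a parent with probability $1/n$. Either each parent is drawn uniformly from $\xi_t$, or $\lambda=\mu$ and every individual is a parent exactly once.

**Selection:** $\mu$ of the $\mu+\lambda$ individuals form $\xi_{t+1}$. *Truncation selection* keeps the fittest ones, with ties broken arbitrarily.

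All results hold for both ways of choosing parents. The second way, with $\mu=n$ and truncation selection, is the $(n+n)$ EA of He and Yao (2004). In both cases an individual has on average

$$r:=\lambda/\mu$$

offspring per generation. Let $\tau$ be the first generation in which the optimum appears. The *gain* $J$ of an offspring is its parent's distance minus its own.

For $r\ge0$ and a relative distance $\rho\in(0,1]$, define

$$m(z)=\rho e^z+(1-\rho)e^{-z}-1,\qquad \Lambda(z)=\frac1r\ln\left(1+re^{m(z)}\right),\tag{1}$$

with $\Lambda=e^m$ when $r=0$. Here $e^{m}$ approximates the moment generating function of $J$. Put

$$v(\rho)=\min_{\theta>0}\frac{\Lambda(\theta)}{\theta},\qquad \chi(\rho)=\frac{\pi^2}{2}\,\theta_\rho\,\Lambda''(\theta_\rho),$$

where $\theta_\rho$ is the minimiser. Finally, let

$$A_r(a)=\int_0^a\frac{d\rho}{v(\rho)},\qquad B_r(a)=\int_0^a\frac{\chi(\rho)}{v(\rho)^2}\,d\rho.\tag{2}$$

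The next lemma shows that these quantities are well defined and finite. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$, and $a^+=\max\{a,0\}$.

**LEMMA 1.** *Fix $R\ge1$. The minimiser $\theta_\rho$ is unique and continuous in $\rho$. Uniformly for $0\le r\le R$ and $0<\rho\le1$,*

$$\theta_\rho\asymp\ln(e/\rho),\qquad \rho e^{\theta_\rho}=O(1),\qquad v(\rho)\asymp1/\theta_\rho,\qquad \theta_\rho\Lambda''(\theta_\rho)=\Omega(1).$$

*Moreover, on a complex disc of constant radius around $\theta_\rho$, the function $\Lambda$ is analytic, and $m$, $\Lambda$ and the first four derivatives of $\Lambda$ are $O(1)$.*

## 3. Drift analysis for populations

We use the additive drift theorem (He and Yao, 2001, 2004) in the following form.

**LEMMA 2.** *Let $V_t\ge0$ be a bounded adapted process with given $V_0$, let $\sigma$ be the first time at which $V_t=0$, and let $c>0$. If the conditional mean of $V_t-V_{t+1}$ is at least $c$ whenever $t<\sigma$, then $\mathbf E[\sigma]\le V_0/c$. If it is at most $c$ whenever $t<\sigma$, then $\mathbf E[\sigma]\ge V_0/c$.*

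Our main drift function is a sum of weights over the population. The following inequality controls how much weight selection can remove.

**LEMMA 3.** *Let $p_1,\dots,p_\mu,q_1,\dots,q_\lambda$ be non-negative numbers, and let $Z$ be the sum of the $\mu$ largest. For every $\varepsilon>0$,*

$$Z\ge\min\Big\{\mu\varepsilon,\ \sum_ip_i+\sum_j(q_j-\varepsilon)^+\Big\}.$$

Next come three properties of mutation. Parts (a) and (b) are standard; for (a) see Witt (2013).

**LEMMA 4.** *Under any selection rule:*

*(a) The distance of an offspring is stochastically non-decreasing in the distance of its parent.*

*(b) For a parent at distance $k$, $\mathbf P(J\ge j)\le(k/n)^j/j!$ for integers $j\ge1$, and $\mathbf E[e^{\theta J}]\le\exp(ke^\theta/n)$ for $\theta\ge0$.*

*(c) Let $H(\xi_0)>k$, and consider the first generation that creates an individual at distance at most $k$. For integers $j\ge1$, it creates one at distance at most $k-j$ with probability at most $\lambda/j!$.*

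Near the optimum, coarser estimates suffice. They follow the takeover arguments of Witt (2006) and Antipov and Doerr (2021), and the lower bounds of Sudholt (2013) and Witt (2013).

**LEMMA 5.** *Let $1\le k\le n$. The following hold with absolute constants.*

*(a) On ONE-MAX with truncation selection, if $H(\xi_0)\le k$ and $1\le s\le\mu$, the mean time until $s$ individuals have distance at most $k$ is at most $(1+8/r)\log_2(2s)$.*

*(b) On ONE-MAX with truncation selection, if $H(\xi_0)\le k$, then*

$$\lambda\,\mathbf E[\tau]\le en\ln k+O\big(n+(\mu+\lambda)k\ln(en/k)\big).$$

*(c) Under any selection rule, if $H(\xi_0)\ge k$, then $\lambda\,\mathbf E[\tau]\ge en\ln k-O(n)$.*

## 4. Drift analysis for the ONE-MAX problem

In this section the function is ONE-MAX and truncation selection is used. A *random population* consists of independent uniform strings.

### 4.1. *Analysis of the $(\mu+\lambda)$ EA with $\lambda=O(\mu)$*

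The main result is the following.

**THEOREM 1.** *Fix $R\ge1$. Let $3\le\mu\le\exp(n^{1/15})$ and $1\le\lambda\le R\mu$. For every initial population with $H(\xi_0)=d\ge1$,*

$$\lambda\,\mathbf E[\tau\mid\xi_0]=en\ln d+\mu n\left(A_r(d/n)+\frac{B_r(d/n)}{\ln^2\mu}+O\left(\frac{\ln\ln\mu}{\ln^3\mu}\right)\right),\tag{3}$$

*where the implied constant depends only on $R$. For a random initial population, (3) holds with $d=n/2$. If $r\le(\ln\mu)^{-8}$, then $A_r,B_r$ may be replaced by $A_0,B_0$.*

The proof moves a barrier towards the optimum at a constant speed over a short range of distances. An individual at height $y$ above the barrier receives the weight $e^{\theta y}\sin(\pi y/L)$, cut off at its maximum. The speed is chosen so that the total weight has almost no drift.

If the maximal weight is somewhat smaller than $\mu$, Lemma 3 shows that the population keeps up with the barrier. If it is somewhat larger than $\mu$, the population is unlikely ever to reach the height $L$. The two choices of $L$ give almost the same speed, so the bounds match.

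### 4.2. *Analysis of the $(n+n)$ EA and the $(\mu+1)$ EA*

Taking $\mu=\lambda=n$ in Theorem 1 sharpens Theorem 4 of He and Yao (2004).

**COROLLARY 1.** *From a random population, the $(n+n)$ EA satisfies*

$$\mathbf E[\tau]=A_1(\tfrac12)\,n+B_1(\tfrac12)\,\frac{n}{\ln^2n}+O\left(\frac{n\ln\ln n}{\ln^3n}\right).$$

Taking $\lambda=1$ sharpens the bound of Witt (2006).

**COROLLARY 2.** *For $3\le\mu\le\exp(n^{1/15})$, from a random population, the $(\mu+1)$ EA satisfies*

$$\mathbf E[\tau]=en\ln n+\mu n\left(A_0(\tfrac12)+\frac{B_0(\frac12)}{\ln^2\mu}+O\left(\frac{\ln\ln\mu}{\ln^3\mu}\right)\right).$$

Numerical quadrature of (2) gives $A_1(\frac12)\approx1.22$, $B_1(\frac12)\approx20.8$, $A_0(\frac12)\approx0.86$ and $B_0(\frac12)\approx16.5$. These approximations are not used in the proofs.

### 4.3. *Analysis for an arbitrary ratio $\lambda/\mu$*

For the leading term, no restriction on $r$ is needed.

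**THEOREM 2.** *Uniformly for $1\le\mu,\lambda\le\exp(n^{1/15})$, from a random population,*

$$\lambda\,\mathbf E[\tau]=(1+o(1))\left(en\ln n+\mu nA_r(\tfrac12)\right)\qquad(n\to\infty).\tag{4}$$

*As $r\to\infty$, $A_r(\frac12)=(1+o(1))\,r\ln\ln r/(2\ln r)$.*

For $\mu=1$ this agrees with the result of Gießen and Witt (2017) at mutation rate $1/n$.

## 5. Drift analysis for other problems and selection rules

The proofs of the lower bounds use only that $\mu$ individuals survive each generation. They never use which ones survive.

**THEOREM 3.** *Consider any function with a unique optimum. Let parents be chosen as in Section 2, and let selection keep $\mu$ of the $\mu+\lambda$ individuals by any rule, possibly random and dependent on the past. Under the conditions on $\mu$, $\lambda$ and $\xi_0$ in Theorems 1 and 2 respectively, (3) and (4) hold with "$\ge$" in place of "$=$".*

In particular, these lower bounds hold for all linear functions with non-zero weights, the other class studied by He and Yao (2004). ONE-MAX with truncation selection attains them up to the stated errors.

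## 6. Conclusions and discussions

For $\mu,\lambda\le\exp(n^{1/15})$, the mean computation time of the $(\mu+\lambda)$ EA on ONE-MAX is now known up to a factor $1+o(1)$. For $\lambda=O(\mu)$, the term of order $\mu n$ is known to second order in $1/\ln\mu$. Its correction decays only like $1/\ln^2\mu$, so the limiting constant is approached slowly.

The exponent $1/15$ has not been optimised. No matching upper bound is proved here for linear functions other than ONE-MAX. There, individuals of equal fitness can have different gain distributions, and the drift function would have to reflect this.

## Appendix

Throughout, $c$ and $C$ are positive constants that depend at most on $R$ and may change from line to line.

**Proof of Lemma 1.**

Write $\Lambda=F\circ m$, where $F(s)=r^{-1}\ln(1+re^s)$, or $F(s)=e^s$ if $r=0$. The function $F$ is increasing and convex, and

$$F'(s)=\frac{e^s}{1+re^s}\le F(s)\le e^s.$$

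Since $m(\theta)\ge\rho e^\theta-1$, the tangent to $F$ at $-1$ gives

$$\Lambda(\theta)\ge\frac{1+\rho e^\theta}{e+R}.\tag{5}$$

So $\Lambda(\theta)/\theta$ tends to infinity at both ends of $(0,\infty)$. Its derivative has the sign of $\psi(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)$, and $\psi'=\theta\Lambda''>0$. Hence $\theta_\rho$ is the unique zero of $\psi$, and it is continuous in $\rho$.

Put $\theta_0=\ln(e/\rho)\ge1$. Then $m(\theta_0)\le e$, so $v\le e^e/\theta_0$. By (5),

$$1+\rho e^{\theta_\rho}\le Cv\theta_\rho\le C\theta_\rho/\theta_0.$$

This gives $\theta_\rho\ge c\theta_0$. With $t=\theta_\rho-\theta_0$ it also gives $e^{1+t}\le C(1+t^+)$, so $t\le C$. The first three estimates follow. Since $m''\ge m'$, we have $\Lambda''\ge F'(m)m''\ge\Lambda'$. Therefore $\theta_\rho\Lambda''(\theta_\rho)\ge\Lambda(\theta_\rho)\ge c$.

Both $m$ and $m'$ are $O(1)$ on $|z-\theta_\rho|\le1$. On a smaller disc of constant radius, $|\operatorname{Im}m|\le1$, and so $\operatorname{Re}e^m>0$. There $\Lambda$ is analytic and $|\Lambda|\le|e^m|=O(1)$. Cauchy's estimates bound the derivatives after halving the radius. ∎

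**Proof of Lemma 3.**

Let $\beta$ be the $\mu$-th largest number. If $\beta\ge\varepsilon$, then $Z\ge\mu\varepsilon$. Otherwise

$$Z=\mu\beta+\sum_i(p_i-\beta)^++\sum_j(q_j-\beta)^+\ge\sum_ip_i+\sum_j(q_j-\varepsilon)^+.\qquad∎$$

**Proof of Lemma 4.**

(a) Compare two parents that differ in one bit. That bit is wrong in the offspring with probability $1-1/n$ for the more distant parent, and $1/n$ for the other. The remaining bits have the same distribution.

(b) Write $J=X-Y$, where $X\sim\mathrm{Bin}(k,1/n)$ and $Y\sim\mathrm{Bin}(n-k,1/n)$ independently count the wrong and the correct bits flipped. Both bounds hold for $X$, and $J\le X$.

(c) Let $i\ge1$. Given $Y$, the event $J\ge i+j$ requires $j$ further flips after the $(Y+i)$-th flip of a wrong bit. Hence $\mathbf P(J\ge i+j)\le\mathbf P(J\ge i)/j!$.

Reveal the offspring one at a time. By this inequality, the first offspring at distance at most $k$ has distance at most $k-j$ with probability at most $1/j!$. The later offspring of that generation have parents at distance greater than $k$, so by (b) each contributes at most $1/j!$. ∎

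**Proof of Lemma 5.**

(a) Suppose $j<s$ individuals have distance at most $k$. The number $Y$ of offspring at distance at most $k$ is a sum of independent indicators. Its mean is $p\ge rj(1-1/n)^n\ge rj/4$. By the Cauchy–Schwarz inequality,

$$\mathbf E\left[\frac{Y}{j+Y}\right]\ge\frac{p^2}{\mathbf E[Y(j+Y)]}\ge\frac{p}{j+1+p}\ge\frac r{8+r}.$$

The next count is $\min\{\mu,j+Y\}$. Take $V=\ln(2s/j)$ for $j<s$, and $V=0$ otherwise. It decreases by at least $(\ln2)Y/(j+Y)$, and Lemma 2 gives the claim.

(b) At best distance $i$, wait for an improvement or for $s=\min\{\mu,\lceil n/i\rceil\}$ individuals at distance $i$. From then on, the mean number of improving offspring per generation is some $p\ge rsi/(en)$. An improvement therefore has probability at least $1-e^{-p}\ge p/(1+p)$. Together with (a), the mean time spent at distance $i$ is at most

$$(1+8/r)\log_2(4n/i)+1+\frac er+\frac{en}{\lambda i}.$$

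Sum over $i\le k$ and multiply by $\lambda$.

(c) Reveal the offspring one at a time. Let $K$ be the minimum of $k$ and all offspring distances so far. Define

$$V(K)=\sum_{i=1}^Ka_i,\qquad a_i=\frac1{i(1+14i/n)}.$$

By Lemma 4(a), the drift of $V$ is largest when the parent has distance $K$. Put $\rho=K/n$ and $q=(1-1/n)^{n-1}\ge1/e$. Then $\mathbf P(J\ge1)\le\rho q+\rho^2/2$, and $a_{K-j+1}\le j^2a_K$ for $1\le j\le K$. So the drift is at most

$$\sum_{j=1}^K\mathbf P(J\ge j)\,a_{K-j+1}\le a_K\Big(\rho q+\frac{\rho^2}2+\rho^2\sum_{j\ge2}\frac{j^2}{j!}\Big)\le a_K\rho(q+5\rho)\le\frac qn.$$

Now $V(k)\ge\ln k-14$ and $n/q\ge e(n-1)$. At most $\lambda\tau$ offspring are revealed until $K=0$, so Lemma 2 completes the proof. ∎

**Proof of Theorem 1.**

The lower bound is proved for an arbitrary function with a unique optimum and an arbitrary selection rule.

For bounded $\mu$, (3) says that $\lambda\mathbf E[\tau]=en\ln d+O(n)$, which follows from Lemma 5. So assume that $\mu$ exceeds a large constant depending on $R$. Put

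$$\ell=\ln\mu,\qquad b=\lceil\ell^4\rceil,\qquad\delta=\ell^{-5},\qquad\varepsilon=\ell^{-8},\qquad w(\rho)=\frac1{v(\rho)}+\frac{\chi(\rho)}{v(\rho)^2\ell^2}.$$

Note that $n\ge\ell^{15}$. The notation $\tilde O$ hides a fixed power of $\ln\ell$. For the last assertion of the theorem, define $\Lambda$ by the case $r=0$ of (1), and let $r=\lambda/\mu$ everywhere else. This affects only the derivation of (8).

Steps 1–5 concern one block of distances $[k-b,k]$, where $k$ is an integer with $n\ell^{-3}\le k\le n$. Fix any $\rho\in[(k-b)/n,k/n]$ and write $\theta_*=\theta_\rho$. Then $\rho\ge\ell^{-3}/2$ and $k/n\le2\rho$. By Lemma 1,

$$c\le\theta_*=O(\ln\ell),\qquad e^{\theta_*}=O(\ell^3),\qquad\chi=O(\theta_*).$$

*Step 1: The speed of the barrier.*

Choose a constant $\kappa$ such that $\kappa\theta_*\ge19$ for all $\rho$ and $r$. Let $L$ be either of

$$L_-=\ell/\theta_*-\kappa\ln\ell,\qquad L_+=\ell/\theta_*+(\kappa+8)\ln\ell,$$

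and set

$$\omega=\frac\pi L=\frac{\pi\theta_*}{\ell}\left(1+O\left(\frac{\theta_*\ln\ell}{\ell}\right)\right).$$

We look for $z=\theta+i\omega$ such that $\Lambda(z)/z$ is real. For $|\theta-\theta_*|\le1/\ell$, Taylor's formula gives

$$\operatorname{Re}\Lambda(z)=\Lambda(\theta)-\tfrac12\omega^2\Lambda''(\theta)+O(\omega^4),\qquad\operatorname{Im}\Lambda(z)=\omega\Lambda'(\theta)+O(\omega^3).$$

Hence $\omega^{-1}\operatorname{Im}(\bar z\Lambda(z))=\psi(\theta)+\tilde O(\ell^{-2})$. On this interval $\psi'\ge c$ by Lemma 1, and $\psi(\theta_*)=0$. By the intermediate value theorem, there are $\theta=\theta_*+\tilde O(\ell^{-2})$ and a real $u$ with

$$\Lambda(z)=uz.\tag{6}$$

Since $\theta_*$ is a stationary point of $\Lambda(\theta)/\theta$,

$$u=\frac{\operatorname{Re}\Lambda(z)}\theta=v-\frac{\omega^2\Lambda''(\theta_*)}{2\theta_*}+\tilde O(\ell^{-4})=v-\frac\chi{\ell^2}+O\left(\frac{\theta_*^2\ln\ell}{\ell^3}\right).$$

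Consequently $u\asymp1/\theta_*$ and $\theta L=\theta_*L+o(1)$, and

$$\frac1u=w(\rho)+O\left(\frac{\theta_*^4\ln\ell}{\ell^3}\right).\tag{7}$$

*Step 2: The weight function.*

Let $h(y)=\operatorname{Im}e^{zy}=e^{\theta y}\sin\omega y$. Let $J$ be the gain from a parent at any distance $k'\in[k-b,k]$. Then

$$\mathbf E[e^{zJ}]=\Big(1+\frac{e^z-1}n\Big)^{k'}\Big(1+\frac{e^{-z}-1}n\Big)^{n-k'}=\exp\left(m(z)+O\Big(\frac{be^\theta+e^{2\theta}}n\Big)\right).$$

The error in the exponent is $O(\ell^7/n)=O(\varepsilon)$. By (1) and (6),

$$1+r\mathbf E[e^{zJ}]=e^{ruz}+O(r\varepsilon).$$

If $\Lambda=e^m$ is used and $r\le\varepsilon$, there is a further error $O(r^2)=O(r\varepsilon)$. Multiplying by $e^{z(y-ru)}$ and taking imaginary parts gives, for all real $y$,

$$h(y-ru)+r\mathbf E[h(y+J-ru)]=h(y)+O(r\varepsilon e^{\theta y}).\tag{8}$$

By Lemmas 1 and 4(b), we also have

$$\mathbf E[e^{\theta J}]=O(1),\qquad\mathbf E[e^{(\theta+1)J}]=O(1).\tag{9}$$

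Let $\varphi=\arg z\in(0,\omega/\theta]$ and $y^*=L-\varphi/\omega$. Since $h'(y)=|z|e^{\theta y}\sin(\omega y+\varphi)$, the function $h$ increases on $[0,y^*]$ to its maximum $G=h(y^*)$ on $[0,L]$. Define

$$g(y)=\begin{cases}0,&y\le0,\\h(y),&0\le y\le y^*,\\G,&y\ge y^*.\end{cases}$$

Then $g$ is non-decreasing, $g(y)\le e^{\theta y}$ everywhere, and $g\ge h$ on $[-L,2L]$.

We have $\sin\varphi=\omega/|z|\ge c/\ell$. For $1/\theta\le y\le y^*$, the angle $\omega y$ lies in $[\varphi,\pi-\varphi]$, so

$$h(y)\ge ce^{\theta y}/\ell\qquad(1/\theta\le y\le y^*).\tag{10}$$

For $0\le y\le1/\theta$, we have $h'(y)\ge\omega e^{\theta y}$ and $e^{\theta y}\le e$. Thus, on all of $[0,y^*]$,

$$h(y)+h'(y)\ge ce^{\theta y}/\ell,\qquad e^{\theta y}\le e+C\ell g(y).\tag{11}$$

*Step 3: Two drift inequalities.*

Let $u'=u-\delta>0$ and $\bar y=y^*-8\ln\ell$. We claim that

$$g(y-ru')+(1-\varepsilon)r\,\mathbf E\big[(g(y+J-ru')-\varepsilon)^+\big]\ge(1-r\delta)g(y)\quad\text{for all }y,\tag{12}$$

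$$g(y-ru)+r\,\mathbf E[g(y+J-ru)]\le(1+r\delta)g(y)+Cr\quad\text{for }y\le\bar y.\tag{13}$$

Firstly, consider (12). It is trivial for $y\le0$. For $y\ge y^*$ it follows from the case $y=y^*$, by monotonicity. So let $0\le y\le y^*$.

Both $y-ru'$ and $y+J-ru'$ lie in $[-L,2L]$ unless $|J|\ge L/2$. Since $L\ge c\ell/\ln\ell$, (9) gives

$$\mathbf E[e^{\theta J};|J|\ge L/2]\le e^{-\theta L/2}+Ce^{-L/2}=O(\varepsilon).$$

Also $(1-\varepsilon)(g-\varepsilon)^+\ge g-\varepsilon g-\varepsilon$, and $\mathbf E[g(y+J-ru')]=O(e^{\theta y})$. Applying (8) at $y+r\delta$, we find that the left side of (12) is at least $h(y+r\delta)-Cr\varepsilon e^{\theta y}$.

Since $|h''(y)|\le|z|^2e^{\theta y}$ and $\delta^2|z|^2=O(\varepsilon)$, Taylor's formula shows that the left side minus the right side is at least

$$r\delta\big(h(y)+h'(y)\big)-Cr\varepsilon e^{\theta y}\ge re^{\theta y}(c\ell^{-6}-C\ell^{-8})\ge0,$$

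where (11) was used.

Secondly, consider (13). For $y\le0$, the first term vanishes and the second is $O(r)$ by (9). Let $0\le y\le\bar y$. Then $g(y-ru)\le h(y-ru)+\omega ru$. For every real $y'$,

$$g(y')\le h(y')+1+2e^{\theta y'}\mathbf 1\{y'>y^*\}.$$

The event $y+J-ru>y^*$ forces $J>8\ln\ell$, and $\mathbf E[e^{\theta J};J>8\ln\ell]=O(\varepsilon)$ by (9). By (8), the left side of (13) is therefore at most $g(y)+Cr+Cr\varepsilon e^{\theta y}$. The second part of (11) and $\varepsilon\ell=o(\delta)$ give (13).

*Step 4: An upper bound for one block.*

Here the function is ONE-MAX, selection is by truncation, and $L=L_-$. Let $\sigma$ be the first time at which the best distance is at most $k-b$. We show that, if $H(\xi_0)\le k$, then

$$r\mathbf E[\sigma]\le bw(\rho)+O(b\theta_*^4\ln\ell/\ell^3).\tag{14}$$

By Lemma 5(a), all individuals have distance at most $k$ after $O(\ell/r)$ expected generations. This remains true afterwards. Restart the clock at that time, and define

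$$y_t(x)=k+1-ru't-H(x),\qquad Z_t=\sum_{x\in\xi_t}g(y_t(x)),\qquad T=\lceil b/(ru')\rceil.$$

Then $Z_0\ge\mu g(1)\ge\mu\varepsilon$. If $\sigma>T$, then $Z_T=0$.

Suppose $\sigma>t$, so that all parents have distances in $[k-b,k]$. Because $g$ is non-decreasing, $Z_{t+1}$ is the sum of the $\mu$ largest weights among parents and offspring. By Lemma 3, $Z_{t+1}\ge\min\{\mu\varepsilon,S\}$, where

$$S=\sum_{x\in\xi_t}g(y_{t+1}(x))+\sum_{\text{offspring }x'}\big(g(y_{t+1}(x'))-\varepsilon\big)^+.$$

Given the past, the offspring terms are independent and lie in $[0,G]$. For such a term $X$ and $0<s\le\varepsilon/G$,

$$\mathbf E[e^{-sX}]\le1-(1-\varepsilon)s\mathbf E[X]\le e^{-(1-\varepsilon)s\mathbf E[X]}.$$

Each individual has $r$ offspring on average. So (12) yields

$$\mathbf E[e^{-sZ_{t+1}}\mid\text{past}]\le e^{-s(1-r\delta)Z_t}+e^{-s\mu\varepsilon}.$$

Take $s_t=(\varepsilon/G)(1-r\delta)^{T-t}$. Since $r\delta T=\tilde O(1/\ell)$, we have $s_t\ge\varepsilon/(2G)$ for $0\le t\le T$. Put $\eta=\exp(-\mu\varepsilon^2/(2G))$. The quantity $\mathbf E[e^{-s_tZ_t};\sigma>t]$ is at most $\eta$ at $t=0$, and it increases by at most $\eta$ in each generation. Hence

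$$\mathbf P(\sigma>T)\le(T+1)\eta.$$

Now $G\le e^{\theta L}\le2\mu\ell^{-19}$, so $\eta\le\exp(-\ell^3/4)$. Also $T+1\le\mu^2$, because $r\ge1/\mu$. Thus $\mathbf P(\sigma>T)\le1/\mu$.

After a failure the argument can be repeated from the current population. Including the initial waiting time, we obtain

$$r\mathbf E[\sigma]\le O(\ell)+\frac{rT}{1-1/\mu}=\frac bu+O(\ell).$$

Together with (7) and $\ell\le b/\ell^3$, this proves (14).

*Step 5: A lower bound for one block.*

Now selection is arbitrary and $L=L_+$. Let $\sigma$ be the first generation that creates an individual at distance at most $k-b$. We show that, if $H(\xi_0)\ge k-\ell$, then

$$r\mathbf E[\sigma]\ge bw(\rho)-O(b\theta_*^4\ln\ell/\ell^3).\tag{15}$$

Define

$$y_t(x)=k-\ell-rut-H(x),\qquad T=\lfloor(b-\ell-L)/(ru)\rfloor.$$

All initial heights are at most $0$, and the height of a surviving individual decreases. Let $\nu$ be the first generation in which an offspring has height greater than $\bar y$. For $t<\nu$ with $t\le T$, every individual created so far has distance greater than $k-\ell-ruT-L\ge k-b$. In particular, $\nu>T$ implies $\sigma>T$.

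For $t<\nu$, let $Z_t=\sum_{x\in\xi_t}g(y_t(x))$. At $t=\nu$, take the sum over all $\mu+\lambda$ individuals before selection, and keep $Z_t$ constant afterwards.

Inequality (13) applies to parents at distances in $[k-b,k]$. A parent at distance greater than $k$ has weight zero. By Lemma 4(a), the mean weight of one of its offspring is at most that for a parent at distance $k$. The latter parent has negative height, so this mean is $O(1)$ by (9). Selection cannot increase the total weight. Therefore, for $t<T$,

$$\mathbf E[Z_{t+1}]\le(1+r\delta)\mathbf E[Z_t]+Cr\mu.$$

Since $Z_0=0$, this gives $\mathbf E[Z_T]\le CrT\mu e^{r\delta T}\le\mu\ell^5$.

On the other hand,

$$\theta\bar y\ge\theta L-1-8\theta\ln\ell\ge\ell+19\ln\ell-O(1).$$

By (10), $g(\bar y)\ge c\mu\ell^{18}$. On the event $\nu\le T$ we have $Z_T\ge g(\bar y)$, so Markov's inequality gives $\mathbf P(\nu\le T)=O(\ell^{-13})$. Thus

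$$r\mathbf E[\sigma]\ge(1-O(\ell^{-13}))\,rT\ge\frac bu-O(\ell\theta_*),$$

and (15) follows from (7).

*Step 6: Summing over the blocks.*

Let $k_j=d-jb$, and let $p$ be the first index with $k_p<n\ell^{-3}$. Either $p=0$ or $k_p\ge n\ell^{-3}/2$. In both cases $\ln k_p=\ln d-O(\ln\ell)$.

The mean times in (14) and (15) do not depend on the choice of $\rho$ within the block. We may therefore average both inequalities over $\rho$. Lemma 1 gives

$$\int_0^1\theta_\rho^4\,d\rho=O(1),\qquad\int_0^{\ell^{-3}}w(\rho)\,d\rho=O(\ln\ell/\ell^3).$$

So, summed over the blocks with $k=k_0,\dots,k_{p-1}$, the right sides of (14) and of (15) both equal

$$n\left(A_r(d/n)+\frac{B_r(d/n)}{\ell^2}+O\left(\frac{\ln\ell}{\ell^3}\right)\right).\tag{16}$$

For the upper bound, apply (14) to the blocks in turn. Then apply Lemma 5(b) at $k_p$, which adds at most $en\ln d+O(\mu n\ln\ell/\ell^3)$ to $\lambda\mathbf E[\tau]$. Since $\lambda=\mu r$, this is the upper bound in (3).

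For the lower bound, let $\sigma_0=0$. For $j\ge1$, let $\sigma_j$ be the first generation that creates an individual at distance at most $k_j$. By Lemma 4(c), all individuals seen up to generation $\sigma_j$ have distance at least $k_j-\ell$, except with probability at most $\lambda/\lceil\ell\rceil!\le1/\mu$. On this event, (15) applies to $\sigma_{j+1}-\sigma_j$. Hence $r\mathbf E[\sigma_p]$ is at least $1-1/\mu$ times (16), and this factor is absorbed by the error term.

If $p\ge1$, then $k_p\ge n^{4/5}/2$. Lemma 4(c) then gives $H(\xi_{\sigma_p})\ge k_p/2$ with probability at least $1-1/n$. For $p=0$ this holds trivially. By Lemma 5(c),

$$\lambda\mathbf E[\tau-\sigma_p]\ge en\ln k_p-O(n)=en\ln d-O(n\ln\ell).$$

Since $n\ln\ell=O(\mu n\ln\ell/\ell^3)$, the lower bound in (3) follows.

*Step 7: A random initial population.*

This step applies to all $\mu$ in the theorem. By Hoeffding's inequality and a union bound,

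$$\mathbf P\big(|H(\xi_0)-n/2|>n^{2/3}\big)\le2\mu e^{-2n^{1/3}}\le2e^{-n^{1/3}}.\tag{17}$$

Outside this event, replacing $d$ by $n/2$ changes $\ln d$, $A_r$ and $B_r$ by $O(n^{-1/3})=O(\ell^{-5})$. The exceptional event can be dropped for the lower bound. For the upper bound its contribution is negligible by Lemma 5(b). ∎

**Proof of Theorem 2.**

It suffices to prove (4) along sequences in which $r$ is bounded or $r\to\infty$. In the first case we may also assume that $\mu$ is bounded or $\mu\to\infty$. For bounded $\mu$ and $r$, use Lemma 5 and (17). For $\mu\to\infty$ and bounded $r$, use Theorem 1 and $A_r(\frac12)\asymp1$.

Now let $r\to\infty$, and put $\gamma=\ln r/\ln\ln r$. Taking $\theta=\ln\gamma$ in the definition of $v$ gives $rv(\rho)\le(1+o(1))\gamma$, uniformly in $\rho$. Conversely, $r\Lambda(\theta)\ge\ln r-1+\rho e^\theta$. Considering $\theta$ below and above $\ln((\ln r)/\rho)$ separately, we get

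$$rv(\rho)\ge\frac{\ln r-1}{\ln\ln r+\ln(1/\rho)}.$$

Integration yields $A_r(\frac12)=(1+o(1))r/(2\gamma)$, which is the last assertion. It remains to show that

$$\mathbf E[\tau]=(1+o(1))\left(\frac{en\ln n}\lambda+\frac n{2\gamma}\right).$$

By (17) and Lemma 5(b), we may assume $d=H(\xi_0)=(\frac12+o(1))n$. Note that $\ln r\le n^{1/15}$. Fix $\alpha\in(0,1)$.

Firstly, we prove the upper bound. A parent at distance $i\ge j$ flips exactly $j$ wrong bits and no others with probability at least $(i/(jn))^j/e$. We use this in two ranges.

- If $i/n\ge(\ln r)^{-\alpha}$ and $j=\lfloor(1-\alpha)\gamma\rfloor$, the probability is at least $r^{-1+\alpha^2}/e$.
- If $i/n\ge(\ln r)^{-2}$ and $j=\lfloor\gamma/4\rfloor$, it is at least $r^{-3/4}/e$.

A best individual has $r$ offspring on average, and the offspring are independent. So in either range the best distance falls by at least $j$ with probability $1-o(1)$ in each generation. The first range takes at most $(1+o(1))n/(2(1-\alpha)\gamma)$ expected generations, and the rest of the second takes $o(n/\gamma)$. From distance $n/\ln^2r$, Lemma 5(b) gives at most $en\ln n/\lambda+o(n/\gamma)$ further generations.

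Secondly, we prove the lower bound, for any selection rule. Let $\theta=\ln\gamma$ and $k=\lfloor n/\ln n\rfloor$. By Lemma 4(b), the sum of $e^{-\theta H(x)}$ over the parents and offspring in generation $t$ has mean at most $\mu e^{-\theta d}(1+re^\gamma)^t$.

Put $T=\lfloor(1-\alpha)n/(2\gamma)\rfloor$. By Markov's inequality and a union bound, distance at most $k$ is reached within $T$ generations with probability at most

$$2\mu e^{-\theta(d-k)}(1+re^\gamma)^T=2\mu\exp\left(-(\alpha+o(1))\frac n2\ln\ln r\right)=o(1).$$

When it is first reached, Lemma 4(c) shows that all distances are still at least $k/2$ with probability $1-o(1)$. Lemma 5(c) then gives at least $(1-o(1))en\ln n/\lambda$ further expected generations. Letting $\alpha\to0$ completes the proof. ∎

**Proof of Theorem 3.**

The lower bounds above use Lemmas 4 and 5(c), Steps 1–3 and 5, the lower-bound parts of Steps 6 and 7, and the last part of the proof of Theorem 2. These depend only on the distance to the optimum, on mutation, and on the fact that $\mu$ of the $\mu+\lambda$ individuals survive. Their estimates hold conditionally on any past. ∎
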